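\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OO}{\mathcal O}
\newcommand{\BB}{\mathcal B}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Controllability of the Cahn--Hilliard--Burgers' equation]{Controllability of the Cahn--Hilliard--Burgers' equation to trajectories: locally in any time, and globally in a uniform time for a small force}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K55, 35Q35, 93B05, 93B07, 93C20}
\keywords{Global controllability, Carleman estimates, oscillating controls, time iteration}

\begin{abstract}
We consider the one-dimensional Cahn--Hilliard--Burgers' equation with the quartic potential, a stationary force $f\in L^2(0,1)$ and one localized control in the concentration equation. For small $f$, Bag, Dharmatti, Majumdar and Mitra proved local controllability to the steady states whose concentration is a constant other than $0,\pm1$. We prove local exact controllability, in any time and for every $f$, to every uncontrolled trajectory. The controls need not be small. We then remove all restrictions on the size of the initial data in three cases. If $f$ is small, every trajectory can be reached in a time independent of the data and of the target. For arbitrary $f$, the same holds for the steady states with constant concentration. Finally, for arbitrary $f$ and $T>0$, every trajectory whose value at time $T$ lies outside a ball depending on $T$ can be reached in time $T$.
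\end{abstract}
\maketitle

\section{Introduction}
Two viscous fluids separated by a thin transition layer are commonly described by the Cahn--Hilliard--Navier--Stokes system, or model H \cite{HH}. Its one-dimensional analogue is the Cahn--Hilliard--Burgers' equation for a velocity $u$ and a concentration $\phi$:
\begin{equation}\label{CHB}
\begin{cases}
u_t-\gamma u_{xx}+uu_x=-\phi_{xx}\phi_x+F'(\phi)\phi_x+f&\text{in }(0,T)\times(0,1),\\
\phi_t+u\phi_x+\phi_{xxxx}=(F'(\phi))_{xx}+\chi_\OO h&\text{in }(0,T)\times(0,1),\\
u=\phi_x=\phi_{xxx}=0&\text{at }x=0,1,\\
(u,\phi)(0)=(u_0,\phi_0).
\end{cases}
\end{equation}
Throughout, $\gamma>0$, $F(r)=(r^2-1)^2$, $f\in L^2(0,1)$, and $\OO\subset(0,1)$ is an arbitrary nonempty open set. The only control is $h$. For data in $H=(L^2(0,1))^2$ and $h\in L^2(0,T;L^2(\OO))$, there is a unique solution (Lemma \ref{wp}) in
\[
Z_T=C([0,T];H)\cap L^2(0,T;H^1_0\times H^2_1),\qquad H^2_1=\{\phi\in H^2(0,1):\phi'(0)=\phi'(1)=0\}.
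\]
A \emph{trajectory} is a solution $(\hat u,\hat\phi)$ with $h=0$. We say that $(u_0,\phi_0)$ \emph{can be steered to it in time $T$} if, for some $h\in L^2(0,T;L^2(\OO))$, the solution of \eqref{CHB} satisfies $(u,\phi)(T)=(\hat u,\hat\phi)(T)$.

The simplest trajectories are the steady states $(\bar u,\bar\phi)$, where $\bar\phi$ is a constant and
\begin{equation}\label{steady}
-\gamma\bar u''+\bar u\bar u'=f,\qquad\bar u(0)=\bar u(1)=0.
\end{equation}
This problem has exactly one solution for every $f$ (Lemma \ref{burgers}). Bag, Dharmatti, Majumdar and Mitra \cite[Theorem 1.4]{BDMM} proved that $(u_0,\phi_0)$ can be steered to $(\bar u,\bar\phi)$ in any time, provided that $f$ is small, $\bar\phi\notin\{0,\pm1\}$, and $(u_0,\phi_0)$ is close to $(\bar u,\bar\phi)$. At the excluded values, which include the two pure phases, the linearized velocity equation does not feel the control. Steady states with non-constant concentration are left as an open problem in \cite[Section 7]{BDMM}.

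Our first result removes the assumptions on the force and on the target.

\begin{theorem}\label{T1}
Let $f\in L^2(0,1)$ and $T,R>0$. There exists $\delta>0$ with the following property. If a trajectory satisfies $\|(\hat u,\hat\phi)(0)\|_H\le R$, and if $\|(u_0,\phi_0)-(\hat u,\hat\phi)(0)\|_H\le\delta$, then $(u_0,\phi_0)$ can be steered to it in time $T$.
\end{theorem}

The next two results hold for initial data of any size.

\begin{theorem}\label{T2}
Let $f\in L^2(0,1)$ and $T>0$. There exists $R_T>0$ such that every $(u_0,\phi_0)\in H$ can be steered in time $T$ to every trajectory with $\|(\hat u,\hat\phi)(T)\|_H\ge R_T$. This applies in particular to $(\bar u,\bar\phi)$ when $|\bar\phi|\ge R_T$.
\end{theorem}

\begin{theorem}\label{T3}
{\rm(i)} For every $f\in L^2(0,1)$ there exists $T_1>0$ such that every $(u_0,\phi_0)\in H$ can be steered to $(\bar u,\bar\phi)$, for every $\bar\phi\in\mathbb R$, in any time $T\ge T_1$.

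{\rm(ii)} There exist $\eps_*,T_*>0$, depending only on $\gamma$ and $\OO$, such that if $\|f\|_{L^2}\le\eps_*$, then every $(u_0,\phi_0)\in H$ can be steered to every trajectory in any time $T\ge T_*$.
\end{theorem}

The proofs start by adding an auxiliary localized control $g$ to the equation for a primitive of $u$. A Carleman inequality handles the linearized system with two controls. We then produce $g$ by making $\phi$ oscillate inside $\OO$. Small oscillations only produce $g\ge0$, so we first store in $\OO$ a bump whose removal requires a positive $g$. This leaves room for corrections of both signs, and a time iteration gives Theorem \ref{T1}. The global results use two further mechanisms. A strong flow leaving $\OO$ replaces the concentration by any prescribed constant. When this constant is large, small variations of it exert a force on the fluid throughout $(0,1)$.

We now recall some related results. Local controllability to trajectories for the Cahn--Hilliard equation alone is due to Guzm\'an \cite{Gu}, and another system of orders two and four with one control is treated in \cite{CMP}. On the torus, global null controllability of the Cahn--Hilliard equation \cite{HMT} and approximate controllability of the Cahn--Hilliard--Navier--Stokes system \cite{HMW} are known. Both use Fourier modes as controls, which are not localized. Uncontrollable linearizations are overcome by the return method in \cite{CGR}, and in the work of Roy and Takahashi \cite{RT}, where a liquid crystal flow is locally controlled to an equilibrium through a quadratic stress. For the Burgers equation with a localized force, global controllability fails in small time \cite{FG} and holds in large time \cite{Sh}. It holds in small time with boundary controls and a force that is constant in space \cite{Ch,Ma1}.

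Several of our tools are borrowed. The use of an auxiliary control is the fictitious control method (see \cite{DL}), and generating forces by fast oscillations is in the spirit of \cite{AS}. Time iteration goes back to \cite{LR}; see \cite{Ma2} for nonlinear versions. The proof of the Carleman inequality uses an identity of Tr\`eves \cite{Tr}. Large transport and the Cole--Hopf transform are used for the Burgers equation in \cite{Ma1}. To our knowledge, the new points are the exact elimination of $g$ along an arbitrary trajectory, with no condition on the linear coupling, and the two global mechanisms for the coupled system.

Section \ref{S2} collects the well-posedness and stability results. Section \ref{S3} contains the Carleman inequality, which is applied to the linear system in Section \ref{S4}. The auxiliary control is removed approximately in Section \ref{S5}, and exactly in Section \ref{S6}, where Theorem \ref{T1} is proved. Theorems \ref{T2} and \ref{T3} are proved in Section \ref{S7}. Section \ref{S8} lists what remains open.

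\section{Well-posedness and stability}\label{S2}
We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $L^p(W)$ for $L^p$ in time with values in $W$. We fix $\OO_0=(x_0-d,x_0+d)$ with $[x_0-3d,x_0+3d]\subset\OO$. The letters $C$ and $\nu$ denote large and small positive constants. All constants depend on $f$ only through an upper bound for $\|f\|$.

Set
\[
q(x)=\int_0^xf,\qquad V[\phi]=F(\phi)-\tfrac12\phi_x^2,\qquad\BB\theta=\theta_t-\gamma\theta_{xx}+\tfrac12\theta_x^2.
\]
With $u=\theta_x$, system \eqref{CHB} is the case $g=0$ of
\begin{equation}\label{pot}
\begin{cases}
\BB\theta=V[\phi]+q-g,\\
\phi_t+\phi_{xxxx}+\theta_x\phi_x=(F'(\phi))_{xx}+h,\\
\theta_x=\phi_x=\phi_{xxx}=0\quad\text{at }x=0,1.
\end{cases}
\end{equation}
Here $g\in L^4(L^2)$ and $h\in L^2(L^2)$ vanish outside $\OO$. A solution with $g=h=0$ is called \emph{free}.

Let $X=H^1\times H^1$ and $Y=L^1\times(H^1)'$. For $K\ge0$, let $A_K=\operatorname{diag}(\gamma\partial_x^2,-\partial_x^4+K\partial_x^2)$ with the above boundary conditions. Cosine series show that $e^{tA_K}$ is a contraction on $X$ and that
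\begin{equation}\label{sg}
\|e^{tA_K}\|_{Y\to X}\le Ct^{-3/4}
\end{equation}
on bounded time intervals, uniformly in $K$. For $y=(\theta,\phi)$, system \eqref{pot} has the form
\begin{equation}\label{abs}
y'=A_Ky+N(y)+(-g,h),
\end{equation}
with $K=0$ and a continuous polynomial map $N:X\to Y$. The case $K>0$ will appear in Section \ref{S7}.

By \eqref{sg}, there is a unique local mild solution, continuous in $X$. The heat semigroup maps $L^1$ to $W^{1,4}$ with norm $O(t^{-7/8})$, so $\theta_x\in L^4(L^4)$. Maximal regularity gives $\phi\in L^2(H^3)$ and then $\theta\in L^2(H^2)$. This justifies the identity
\begin{equation}\label{energy}
E'+\gamma\|u_x\|^2+\|\mu_x\|^2=\int_0^1(fu+gu_x+h\mu),
\end{equation}
where $\mu=-\phi_{xx}+F'(\phi)$ and $E=\int_0^1\big(\frac12u^2+\frac12\phi_x^2+F(\phi)\big)$. Since $\|\mu\|\le\|\mu_x\|+C(1+E)^{3/4}$, solutions are global. This remains true for a feedback $h=-b\chi_{\OO_0}(\phi-c)$ with constants $b,c$, because $\|\phi\|\le C(1+E)^{1/4}$.

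\begin{lemma}\label{wp}
For data in $H$ and $h\in L^2(L^2)$, system \eqref{CHB} has a unique solution in $Z_T$. For $t>0$ it comes from a solution of \eqref{pot} with $g=0$. Moreover, given two trajectories with data of norm at most $R$, there is $t_0\in(0,T)$ at which their norms in $L^2\times H^1$ are at most $C(R,T)$, and their distance in $L^2\times H^1$ is at most $C(R,T)$ times their initial distance in $H$.
\end{lemma}
\begin{proof}
We estimate the lower order terms as in \cite[Lemma 6.1]{BDMM}. On bounded subsets of $H$, interpolation bounds $\|uu_x\|$ by $C\|u\|_{H^1}^{3/2}$, and the $L^2$ norm of every other such term by $C(1+\|\phi\|_{H^2}^{7/4})$. The multilinear versions of these inequalities show that these terms are Lipschitz from bounded subsets of $Z_\tau$ to $L^1(0,\tau;H)$, with constant $C\tau^{1/8}$. This gives uniqueness, as well as existence and Lipschitz dependence in $Z_\tau$ for a small $\tau$. The time $t_0$ is found by averaging over $(0,\tau)$. From any time at which $\phi\in H^1$, the solution is continued globally by \eqref{pot}.
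\end{proof}

We say that $y^a$ has \emph{residual} $r$ if it satisfies \eqref{abs} with $r$ added to the right-hand side. On an interval $J=[t_0,t_1]$ we put
\[
[r]=\sup_{t\in J}\Big\|\int_{t_0}^te^{(t-s)A_K}r(s)\,ds\Big\|_X .
\]
For a scalar function $r$, we write $[r]$ for $[(r,0)]$.

\begin{lemma}\label{stab}
Let $|J|\le T$ and let $y^a\in C(J;X)$ have residual $r$. Assume that $N$, possibly depending on $t$, is $L$-Lipschitz from the unit ball around $y^a(t)$ to $Y$. There is $C=C(L,T)$, independent of $K$ and of the controls, such that if $\eps:=\|y_0-y^a(t_0)\|_X+[r]\le1/C$, then the solution starting from $y_0$ with the same controls exists on $J$ and satisfies $\|y-y^a\|_{C(J;X)}\le C\eps$.
\end{lemma}
\begin{proof}
As long as $D=\|y-y^a\|_X\le1$, we have $D(t)\le\eps+CL\int_{t_0}^t(t-s)^{-3/4}D(s)\,ds$. The singular Gronwall lemma concludes.
\end{proof}

\begin{lemma}\label{res}
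The following hold for scalar functions, uniformly for $|J|\le T$.
\begin{enumerate}
\item[(a)] $[r]\le C\|r\|_{L^4(L^2)}$, and $[r_n]\to0$ if $r_n\to0$ weakly in $L^4(L^2)$.
\item[(b)] $[e^{i\omega t}b]\le C\omega^{-1/2}\|b\|_{C^1(J;L^2)}$ for $\omega\ge1$.
\item[(c)] If $r$ is supported at distance more than $\ell$ from the boundary of $J\times(0,1)$, and $\varrho_\ell$ is an even space-time mollifier of radius $\ell\le1$, then $[r-r*\varrho_\ell]\le C\ell^{1/4}\|r\|_{L^\infty}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Duhamel operator of the heat equation is bounded from $L^4(L^2)$ to $C^\eps(H^{1+\eps})$ for small $\eps>0$. It is therefore compact into $C(H^1)$, which gives (a). For (b), integrate by parts in time and use $\|(i\omega-\gamma\partial_x^2)^{-1}\|_{L^2\to H^1}\le C\omega^{-1/2}$. For (c), extend functions evenly and $2$-periodically in $x$. The Duhamel operator then commutes with the convolution, and it maps $L^\infty(L^2)$ to $C^{1/4}(H^1)\cap L^\infty(H^{3/2})$.
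\end{proof}

\begin{lemma}\label{reg}
A free solution bounded by $R$ in $C([0,T];X)$ is bounded by $C(R,T)$ in $C^2([T/2,T];H^3\times H^3)$.
\end{lemma}
\begin{proof}
Estimate \eqref{sg} also holds for $|\arg t|\le\pi/4$, and $N$ is polynomial. The contraction argument, started at any time, thus extends the solution holomorphically to a sector whose radius depends only on $R$. Cauchy's estimates bound all time derivatives in $X$ on $[T/2,T]$. The second equation then bounds $\phi$ and its time derivatives in $H^3$. The first equation bounds $\theta$ and its time derivatives successively in $W^{2,1}$, $H^2$ and $H^3$, since $q\in H^1$.
\end{proof}

\section{Carleman inequality}\label{S3}
All unknowns in \eqref{pot} satisfy Neumann conditions. After reflection, an inequality for compactly supported functions is therefore enough. For $0<\tau\le1$ and $\lambda\ge1$, we use the weight
\[
\Phi(t,x)=\lambda\Big(\frac{x^2}2-832\Big(\frac t\tau-\frac12\Big)^2\Big).
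\]

\begin{lemma}\label{carl}
Let $n\in\{2,4\}$ and $\kappa\in\mathbb R\setminus\{0\}$. There is $C$ such that, for $\lambda\ge C/\tau$ and $v\in C_c^\infty(\mathbb R\times(2,5))$,
\[
\sum_{j=0}^{n-1}\lambda^{2(n-j)-1}\iint e^{2\Phi}|\partial_x^jv|^2\le C\iint e^{2\Phi}|v_t+\kappa\partial_x^nv|^2 .
\]
\end{lemma}
\begin{proof}
In this proof, norms are taken in $L^2(\mathbb R^2)$. Put $w=e^\Phi v$, $a=\partial_x-\lambda x$ and $b=\partial_t-\Phi_t$. Then $a^jw=e^\Phi\partial_x^jv$, and the integral on the right is $\|(b+\kappa a^n)w\|^2$. We have $a^*a-aa^*=2\lambda$ and $b^*b-bb^*=2\Phi_{tt}$, while $a,a^*$ commute with $b,b^*$. The first relation gives Tr\`eves' identity
\[
\|a^nw\|^2=\sum_{j=0}^n\binom nj^2j!\,(2\lambda)^j\|(a^*)^{n-j}w\|^2.
\]
Comparing it with the same identity for $n-1$, we find $\|a^nw\|^2-\|(a^*)^nw\|^2\ge2\lambda\|a^{n-1}w\|^2$. Hence
\[
\|(b+\kappa a^n)w\|^2\ge\|(b+\kappa a^n)w\|^2-\|(b+\kappa a^n)^*w\|^2\ge2\kappa^2\lambda\|a^{n-1}w\|^2-C\lambda\tau^{-2}\|w\|^2 .
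\]
For any $w$ supported in $\{x\ge1\}$, $\|aw\|^2=\|w_x\|^2+\lambda\|w\|^2+\lambda^2\|xw\|^2\ge\lambda^2\|w\|^2$. Thus $\|a^{n-1}w\|\ge\lambda^{n-1-j}\|a^jw\|$, and the negative term is absorbed when $\lambda\tau$ is large.
\end{proof}

\section{Controllability of the linear system}\label{S4}
Consider, with the boundary conditions of \eqref{pot}, the system for $\eta=(\vartheta,\psi)$:
\begin{equation}\label{lin}
\begin{cases}
\vartheta_t-\gamma\vartheta_{xx}=a_1\vartheta_x+a_2\psi_x+b_1\psi-g,\\
\psi_t+\psi_{xxxx}-K\psi_{xx}=a_3\vartheta_x+a_4\psi_x+(b_2\psi)_{xx}+h.
\end{cases}
\end{equation}
We assume that the coefficients $a_i,b_i$ are bounded by $R$ in $L^\infty(W^{1,\infty})$, and that the $a_i$ vanish at $x=0,1$. Constants in this section depend on $R$, but not on $K\ge0$ or $\tau\in(0,1]$. The linearization of \eqref{pot} at $(\hat\theta,\hat\phi)$ corresponds to $K=0$, $a_1=a_4=-\hat\theta_x$, $a_2=a_3=-\hat\phi_x$, $b_1=F'(\hat\phi)$ and $b_2=F''(\hat\phi)$.

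\subsection{Observability inequality}
After reversing time, the adjoint system for $P=(\rho,v)$ is
\begin{equation}\label{adj}
\begin{cases}
\rho_t-\gamma\rho_{xx}=-(a_1\rho+a_3v)_x,\\
v_t+v_{xxxx}-Kv_{xx}=-(a_2\rho+a_4v)_x+b_1\rho+b_2v_{xx},
\end{cases}
\end{equation}
with the same boundary conditions.

\begin{proposition}\label{obs}
For $\lambda\ge C(K^{2/3}+1/\tau)$, the solutions of \eqref{adj} satisfy
\[
\|P(\tau)\|\le e^{-\lambda/2}\|P(0)\|+e^{C\lambda}\|P\|_{L^1((0,\tau)\times\OO_0)}.
\]
\end{proposition}
\begin{proof}
The energy estimate gives $\|P(t')\|\le C\|P(t)\|$ for $t\le t'$, and $\|P\|_{L^2(H^1\times H^2)}\le C\|P(0)\|$. Let $I=(\tau/4,3\tau/4)$. Maximal regularity applied to $tP$ yields
\begin{equation}\label{mr}
\|P_t\|_{L^2(I;H)}+\|P\|_{L^2(I;H^2\times H^4)}\le C\tau^{-1}\|P(0)\|.
\end{equation}
Extend $P,b_i$ evenly and $a_i$ oddly, with period $2$. Take $\zeta\in C_c^\infty(x_0+2-d,x_0+4+d)$ equal to $1$ on $[x_0+2,x_0+4]$. Take $\xi\in C_c^\infty(I)$ equal to $1$ for $|t/\tau-\frac12|\le\frac18$, with $|\xi'|\le C/\tau$. By density, Lemma \ref{carl} applies to $\xi\zeta\rho$ with $n=2$ and to $\xi\zeta v$ with $n=4$. Add the two inequalities. All coupling terms, and $Kv_{xx}$, are absorbed because $\lambda^3\ge C(1+K^2)$. Only terms containing a derivative of $\xi$ or $\zeta$ remain.

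For $2<x<5$, we have $\Phi\le13\lambda$ everywhere, $\Phi\le0$ on the support of $\xi'$, and $\Phi\ge\lambda$ for $|t/\tau-\frac12|\le\frac1{30}$. Therefore
\[
\tau^{1/2}e^\lambda\|P(\tau)\|\le C\tau^{-1}\|P(0)\|+C(1+K)e^{13\lambda}\|P\|_{L^2(I;H^1(\OO_0)\times H^3(\OO_0))}.
\]
By interpolation and \eqref{mr}, the last norm is at most $C\|P\|_{L^2(I\times\OO_0)}^{1/4}(\tau^{-1}\|P(0)\|)^{3/4}$. Nash's inequality on the rectangle $I\times\OO_0$ and \eqref{mr} give $\|P\|^2_{L^2(I\times\OO_0)}\le C\tau^{-3/2}\|P\|_{L^1(I\times\OO_0)}\|P(0)\|$. Consequently
\[
\|P(\tau)\|\le C\tau^{-3/2}\Big(e^{-\lambda}\|P(0)\|+(1+K)e^{12\lambda}\|P\|_{L^1(I\times\OO_0)}^{1/8}\|P(0)\|^{7/8}\Big).
\]
Since $1/\tau$ and $K$ are bounded by powers of $\lambda$, Young's inequality concludes.
\end{proof}

\subsection{Construction of the controls}
\begin{proposition}\label{linc}
There is $C_0\ge1$ such that, for $\lambda\ge C_0(K^{2/3}+1/\tau)$ and $\eta_0\in X$, there are controls $g,h$ vanishing outside $\OO_0$ for which the solution of \eqref{lin} with $\eta(0)=\eta_0$ satisfies
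\[
\|\eta(\tau)\|_X\le e^{-\lambda}\|\eta_0\|_X,\qquad\|(g,h)\|_{L^\infty}+\|\eta\|_{C([0,\tau];X)}\le e^{C_0\lambda}\|\eta_0\|_X .
\]
\end{proposition}
\begin{proof}
Apply Proposition \ref{obs} with $\tau/2$ and $4\lambda$. The Hahn--Banach theorem gives controls on $(0,\tau/2)$, bounded in $L^\infty$ by $e^{C\lambda}\|\eta_0\|$, such that $\|\eta(\tau/2)\|\le e^{-2\lambda}\|\eta_0\|$. Extend them by zero. By the energy estimate, $\|\eta(t)\|_X\le C\tau^{-1/2}e^{-2\lambda}\|\eta_0\|$ for some $t\in(\tau/2,\tau)$. Both bounds follow, since \eqref{lin} is well posed in $X$ uniformly in $K$, by \eqref{sg}.
\end{proof}

\section{Approximate removal of the auxiliary control}\label{S5}
\begin{proposition}\label{relax}
Let $y$ solve \eqref{pot} on $[0,T]$ with controls $(g,h)$. For every $\eps>0$ there is a solution $\tilde y$ with controls $(0,\tilde h)$ such that $\tilde y(0)=y(0)$ and $\|\tilde y(T)-y(T)\|_X\le\eps$.
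\end{proposition}
\begin{proof}
By Lemmas \ref{stab} and \ref{res}(a), we may assume that $g\in C_c^\infty((0,T)\times\OO)$. Take $\zeta$ in the same space, equal to $1$ on the support of $g$, and $L$ with $L^4>\|g\|_{L^\infty}$. The smooth functions $B=L\zeta$ and $a=2\zeta^2\sqrt{g+L^4}$ satisfy $g=\frac14a^2-B^4$.

There are smooth, odd, periodic functions $\sigma$ such that $\sigma^4$ has mean $1$ and $\sigma^2$ has an arbitrarily small mean $\kappa$. Let $(\theta,\phi)$ be the solution with data $y(0)$, control $h$, and $g$ replaced by
\[
g_\kappa=g-\tfrac\kappa2\big(F''(\phi)B^2-B_x^2\big).
\]
By Lemma \ref{stab}, it exists and is within $\eps/2$ of $y$ if $\kappa$ is small. Fix such a $\sigma$ and put
\[
w_n=B\,\sigma(nt)+n^{-1}a\sin(nx).
\]
Then $w_{n,x}=B_x\sigma(nt)+a\cos(nx)+O(1/n)$. Since $\sigma$ and $\sigma^3$ have mean zero,
\[
V[\phi+w_n]-V[\phi]\rightharpoonup B^4+\tfrac\kappa2F''(\phi)B^2-\tfrac\kappa2B_x^2-\tfrac14a^2=-g_\kappa\quad\text{in }L^4(L^2).
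\]
The pairs $(\theta,\phi+w_n)$ are bounded in $C([0,T];X)$ and agree with $(\theta,\phi)$ at $t=0,T$. They solve the second equation of \eqref{pot} with some $h_n\in L^2(L^2)$, which vanishes outside $\OO$. They solve the first equation with $g=0$, up to a residual tending weakly to zero. Lemmas \ref{res}(a) and \ref{stab} show that $\tilde h=h_n$ works for large $n$.
\end{proof}

We write $(u_0,\phi_0)\leadsto_t(u_1,\phi_1)$ if $(u_1,\phi_1)$ lies in the closure, in $L^2\times H^1$, of the states $(\theta_x,\phi)(t)$ reached by \eqref{pot} from $(u_0,\phi_0)$. By Lemma \ref{stab}, such relations can be concatenated. By Proposition \ref{relax}, the closure is unchanged if we require $g=0$.

\section{Local controllability of the nonlinear system}\label{S6}
Let $T\le1$ and let $\hat y=(\hat\theta,\hat\phi)$ be a free solution with $\|\hat y(0)\|_X\le R$. Write $\hat u=\hat\theta_x$. By \eqref{energy} and the equation for the mean of $\hat\theta$, Lemma \ref{reg} applies to $\hat y$. Constants in this section depend on $R$ and $T$.

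The bump mentioned in the introduction is
\[
S(x)=\Big(1-\frac{(x-x_0)^2}{4d^2}\Big)_+^4 .
\]
For a function $m(t)\in(0,1]$, the pair $\hat y+(mS,0)$ solves the first equation of \eqref{pot} with control
\[
g_0=-m'S+m(\gamma S''-\hat uS')-\tfrac12m^2S'^2 .
\]
Near the ends of the support of $S$, we have $\gamma S''\ge|\hat uS'|+\frac12S'^2$. On the rest of the support, $S$ is bounded below. Hence there is $C_1$ such that, on $[T/2,T]$,
\begin{equation}\label{pos}
g_0\ge mS\quad\text{whenever }-m'\ge C_1m .
\end{equation}
Let $C_0$ be the constant of Proposition \ref{linc} for the linearization at $\hat y$ on $[T/2,T]$. Choose $\alpha>0$ so that $\kappa:=(4C_0+2)\alpha$ satisfies $\kappa+4\alpha\le1/8000$.

\begin{lemma}\label{step}
There is $C_2$ with the following property. Let $J=[s,s+\tau]\subset[T/2,T]$, $0<\beta\le e^{-C_2/\tau}$ and $\beta_+=\beta^{1+\alpha}$. If
\[
\|y(s)-\hat y(s)-(\beta S,0)\|_X\le\beta^{1+\kappa},
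\]
then there is $h$ with $\|h\|_{L^2(J;L^2)}\le\beta^{1/20}$ such that the solution with controls $(0,h)$ satisfies $\|y-\hat y\|_{C(J;X)}\le\beta^{1/4}$ and
\[
\|y(s+\tau)-\hat y(s+\tau)-(\beta_+S,0)\|_X\le\beta_+^{1+\kappa}.
\]
\end{lemma}
\begin{proof}
We take $C_2$ large. Then $\beta$ is small and $1/\tau\le\log(1/\beta)$.

\textbf{Step 1. A nonnegative auxiliary control.} Apply Proposition \ref{linc} on $J$, with $e^{-\lambda}=\beta^{4\alpha}$ and $\eta_0=y(s)-\hat y(s)-(\beta S,0)$. We obtain $(\eta,g_1,h_1)$ with
\[
\|\eta(s+\tau)\|_X\le\beta^{1+\kappa+4\alpha},\qquad\|(g_1,h_1)\|_{L^\infty}+\|\eta\|_{C(J;X)}\le\beta^{1+2\alpha}.
\]
Let $m(t)=\beta^{1+\alpha(t-s)/\tau}$, for which \eqref{pos} applies. Since $g_1$ vanishes outside $\OO_0$, where $S\ge(3/4)^4$, the sum $g=g_0+g_1$ satisfies
\[
0\le g\le C\beta\log^2(1/\beta)\le G:=\beta^{1-1/8000}.
\]

\textbf{Step 2. A smooth square root.} Let $\ell=\beta^{1/1000}$. Restrict $g$ to $[s+3\ell,s+\tau-3\ell]$ and convolve with a nonnegative $\varrho_\ell$, obtaining $g_\ell\ge0$. Take a cutoff $0\le\zeta\le1$, compactly supported in $(s,s+\tau)\times\OO$ and equal to $1$ on the support of $g_\ell$, with derivatives of order $j$ bounded by $C\ell^{-j}$. Put $a=2\zeta\sqrt{g_\ell+\ell G}$, so that $\frac14a^2=g_\ell+\ell G\zeta^2$. Lemma \ref{res}(a),(c) and the chain rule give
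\begin{equation}\label{root}
[\tfrac14a^2-g]\le C\ell^{1/4}G=C\beta^{1+1/8000},\qquad\|a\|_{C^4}\le CG^{1/2}\ell^{-8}\le\mathsf A:=\beta^{0.49}.
\end{equation}

\textbf{Step 3. The oscillation.} Set
\[
k=\beta^{-0.03},\qquad\omega=\beta^{-0.4},\qquad w=k^{-1}a\sin(kx+\omega t).
\]
Expanding $V$, we get
\[
V[\hat\phi+w]-V[\hat\phi]=\operatorname{Re}(e^{i\omega t}b)-\tfrac14a^2-\tfrac14a^2\cos(2kx+2\omega t)+O(\mathsf A^2/k),
\]
where $b=e^{ikx}\big(-\hat\phi_xa+ik^{-1}(\hat\phi_xa_x-F'(\hat\phi)a)\big)$. The first term on the right is much larger than $\beta$. We cancel it with the corrector $\Gamma=\operatorname{Re}(e^{i\omega t}b/(i\omega))$, which is supported in $\OO$ and satisfies
\[
\Gamma_t-\gamma\Gamma_{xx}+\hat u\Gamma_x=\operatorname{Re}(e^{i\omega t}b)+\operatorname{Re}\frac{e^{i\omega t}\tilde b}{i\omega},\qquad\tilde b=b_t-\gamma b_{xx}+\hat ub_x .
\]
By Lemma \ref{reg} and \eqref{root}, $\|\tilde b\|_{C^1(L^2)}\le Ck^2\mathsf A$ and $\|\Gamma\|_{C(H^1)}\le Ck^2\mathsf A/\omega$.

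The pair $y^b=\hat y+(mS+\Gamma,w)$ is within $C\mathsf A$ of $\hat y$ in $C(J;X)$. It solves the second equation of \eqref{pot} with a control $h^b$ supported in $\OO$, and
\[
\|h^b\|_{L^2(L^2)}\le C\mathsf A(\omega+k^3)\le C\beta^{0.09}.
\]
We take $h=h^b+h_1$ and $y^a=y^b+\eta$.

\textbf{Step 4. The error.} We have $\|N(y^b+\eta)-N(y^b)-N'(\hat y)\eta\|_Y\le C\mathsf A\beta$. Also, $mS'\Gamma_x+\frac12\Gamma_x^2$ is $O(\mathsf A\beta+\mathsf A^2/k)$ in $L^\infty(L^1)$. So the residual of $y^a$ for the controls $(0,h)$ is $(r,0)+O(\mathsf A\beta+\mathsf A^2/k)$ in $L^\infty(Y)$, where
\[
r=\tfrac14a^2-g+\tfrac14a^2\cos(2kx+2\omega t)+\operatorname{Re}\frac{e^{i\omega t}\tilde b}{i\omega}.
\]
By \eqref{sg}, \eqref{root} and Lemmas \ref{res}(b) and \ref{stab},
\[
\|y-y^a\|_{C(J;X)}\le C\big(\beta^{1+1/8000}+\mathsf A^2\omega^{-1/2}+k^2\mathsf A\omega^{-3/2}+\mathsf A\beta+\mathsf A^2/k\big)\le C\beta^{1+\kappa+4\alpha}.
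\]
Indeed, the last four terms are $\beta^{1.18}$, $\beta^{1.03}$, $\beta^{1.49}$ and $\beta^{1.01}$. Since $w$ and $\Gamma$ vanish at both ends of $J$, the final error is at most $C\beta^{1+\kappa+4\alpha}\le\beta^{1+\kappa+2\alpha}\le\beta_+^{1+\kappa}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Once the trajectory is reached, we follow it with $h=0$. By Lemma \ref{wp}, it thus suffices to treat the setting of this section, with $\|y(0)-\hat y(0)\|_X\le\delta$.

Split $[T/2,T)$ into consecutive intervals of lengths $\tau_n=\tau_0(1+\alpha)^{-n}$, and put $\beta_n=e^{-C_2/\tau_n}$. Then $\beta_{n+1}=\beta_n^{1+\alpha}$. On $[0,T/2]$, the pair $\hat y+(2t\beta_0S/T,0)$ solves \eqref{pot} with controls supported in $\OO$. For small $\delta$, Lemma \ref{stab} and Proposition \ref{relax} give a control $h$, with $g=0$, such that
\[
\|y(T/2)-\hat y(T/2)-(\beta_0S,0)\|_X\le\beta_0^{1+\kappa}.
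\]
Now apply Lemma \ref{step} on each interval in turn. The resulting control belongs to $L^2(0,T;L^2(\OO))$ because $\sum\beta_n^{1/10}<\infty$. The solution satisfies $y(t)-\hat y(t)\to0$ as $t\to T$, so $y(T)=\hat y(T)$.
\end{proof}

Theorem \ref{T1} and Proposition \ref{relax} give the following principle.
\begin{equation}\label{principle}
\text{If }(u_0,\phi_0)\leadsto_t(\hat u,\hat\phi)(t),\text{ then }(u_0,\phi_0)\text{ can be steered to }(\hat u,\hat\phi)\text{ in any time }T>t.
\end{equation}

\section{Global controllability of the nonlinear system}\label{S7}
Fix a smooth function $Q\ge0$, equal to $x^2/2$ on the left of $\OO_0$ and to $(1-x)^2/2$ on its right. Fix also a smooth function $0\le\zeta\le1$, equal to $1$ on the left of $\OO_0$ and to $0$ on its right.

\subsection{The Burgers equation}
The Cole--Hopf transform $z=e^{-\theta/2\gamma}$ turns $\BB\theta=U$ into $z_t=\gamma z_{xx}-Uz/2\gamma$. The maximum principle therefore gives, under Neumann conditions,
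\begin{equation}\label{comp}
\max_x(\theta-\tilde\theta)(t_2)\le\max_x(\theta-\tilde\theta)(t_1)+\int_{t_1}^{t_2}\max_x(\BB\theta-\BB\tilde\theta)\,dt .
\end{equation}
Write $\osc=\max_x-\min_x$. If $g=0$ on $[t_1,t_2]$, then
\begin{equation}\label{osc}
\osc\theta(t_2)\le C_{t_2-t_1}+\int_{t_1}^{t_2}\osc(V+q),\qquad\frac12\int_{t_1}^{t_2}\|u\|^2\le\osc\theta(t_1)+\int_{t_1}^{t_2}\osc(V+q).
\end{equation}
For the first bound, compare with the solution of $\BB\tilde\theta=0$ having the same data, and use the positive upper and lower bounds of the Neumann heat kernel. For the second, integrate the equation and bound $\min\theta(t_2)$ from below by \eqref{comp}.

For every constant $c$, the pair $(u^\flat,c)$ is a trajectory exactly when $u^\flat$ solves the Burgers equation with force $f$. We call such a $u^\flat$ a \emph{Burgers trajectory}. Let $\KK_\tau$ be the closure in $L^2$ of the values of all Burgers trajectories at times $t\ge\tau$.

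\begin{lemma}\label{burgers}
{\rm(a)} For $\tau>0$, the set $\KK_\tau$ is bounded in $H^2\cap H^1_0$. Problem \eqref{steady} has a unique solution, and $\sup_{u\in\KK_\tau}\|u-\bar u\|\to0$ as $\tau\to\infty$.

{\rm(b)} There is $\delta_\tau>0$ such that, if $u^\flat$ is a Burgers trajectory with $u^\flat(0)\in\KK_\tau$ and $\|u_0-u^\flat(0)\|\le\delta_\tau$, then $(u_0,c)\leadsto_\tau(u^\flat(\tau),c)$ for every $c\in\mathbb R$.
\end{lemma}
\begin{proof}
Take $\phi\equiv c$ and $h=0$, and subtract $F(c)t$ from $\theta$. Then $u=-2\gamma z_x/z$ and $z_t=\mathcal Lz+gz/2\gamma$, where $\mathcal L=\gamma\partial_x^2-q/2\gamma$.

At a fixed positive time, the kernel of $e^{t\mathcal L}$ lies between two positive constants. Also $D(\mathcal L^2)\subset H^3$. This gives the bound on $\KK_\tau$. The first eigenvalue of $\mathcal L$ is simple, with a positive eigenfunction $\bar z$, and $\bar u=-2\gamma\bar z'/\bar z$ solves \eqref{steady}. Positive data normalized by $\int z_0\bar z=1$ are bounded in $L^1$. The spectral gap thus gives the uniform convergence, and hence uniqueness. These bounds are uniform for bounded $\|f\|$, since $q$ then ranges over a compact subset of $C([0,1])$.

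For (b), recall that $z_t=\mathcal Lz+\chi_{\OO_0}v$ is null controllable in time $\tau$ with $\|v\|_{L^2(L^2)}\le C\|z(0)\|$, where $C$ depends on $q$ only through a bound for $\|q\|_{L^\infty}$ \cite{FI}. Apply this to $z-z^\flat$, with both data normalized to be $1$ at $x=0$. Then $\|z-z^\flat\|_{C(H^1)}\le C\delta_\tau$, so $z$ stays positive if $\delta_\tau$ is small. Approximate $v$ by bounded functions and take $g=2\gamma\chi_{\OO_0}v/z$.
\end{proof}

\subsection{Making the concentration constant}
\begin{proposition}\label{flush}
Let $(u_0,\phi_0)\in L^2\times H^1$, $c\in\mathbb R$ and $\tau\in(0,1]$. There is $u_1\in\KK_\tau$ such that $(u_0,\phi_0)\leadsto_{2\tau}(u_1,c)$.
\end{proposition}
\begin{proof}
Let $\sigma\in(0,\tau/2]$ be small and $\lambda$ be large. Constants may depend on the data and on $c$, but not on $\lambda$.

\textbf{Step 1. A flow leaving the control region.} The function
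\[
\Theta(t,x)=-2\gamma\log\big(1+e^{\gamma\lambda^2t-\lambda}\cosh\lambda x\big)
\]
satisfies $\BB\Theta=0$, $-2\gamma\lambda\le\Theta_x\le0$ and $-2\gamma\lambda^2\le\Theta_{xx}\le0$ for $x\in[0,1]$. Moreover $|\Theta(0,x)|\le2\gamma$, and $\Theta_x\le-\gamma\lambda x/2$ for $t\ge1/(\gamma\lambda)$. On $[0,\sigma]$ set
\[
\theta^\lambda=\zeta\,\Theta(t,x)+(1-\zeta)\,\Theta(t,1-x),\qquad g=-\BB\theta^\lambda,\qquad h=-\lambda^3\chi_{\OO_0}(\phi-c).
\]
Both controls vanish outside $\OO_0$. On $[\sigma,2\sigma]$, set $g=h=0$ and continue $\theta^\lambda$ by $\BB\theta^\lambda=0$. The velocity $u^\lambda=\theta^\lambda_x$ satisfies $|u^\lambda|+|u^\lambda_x|\le C\lambda^2$ on $[0,\sigma]$. For $t\ge\sigma$, the maximum principle gives the Oleinik bound
\begin{equation}\label{ole}
u^\lambda_x\le\big(t-\sigma+(C\lambda^2)^{-1}\big)^{-1}.
\end{equation}

\textbf{Step 2. An energy estimate.} Let $\psi=\phi-c$ and $\vartheta=\theta-\theta^\lambda$. We work on the largest interval starting at $0$ on which $\|\psi\|+\|\vartheta\|_{L^\infty}\le R$, where
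\[
R=2\big((1+\max Q)\|\psi(0)\|+\|\theta(0)\|_{L^\infty}+2\gamma+1\big).
\]
Let $W=1+Q$ or $W=1$. Multiplying the equation for $\psi$ by $W\psi$ gives
\[
\frac12\frac d{dt}\int W\psi^2+\int\psi_{xx}(W\psi)_{xx}+\int F''(\phi)\psi_x(W\psi)_x=\frac12\int(Wu^\lambda)_x\psi^2+\int\vartheta(W\psi\psi_x)_x+\int Wh\psi .
\]
We use $F''\ge-4$, $\|\psi\|_{L^\infty}^2\le CR\|\psi\|_{H^1}$ and $\|\psi_x\|^2\le\|\psi\|\|\psi_{xx}\|$ to obtain
\begin{equation}\label{fl}
\frac d{dt}\int W\psi^2+\|\psi_{xx}\|^2\le C_R\|\psi\|^2+\int(Wu^\lambda)_x\psi^2+2\int Wh\psi .
\end{equation}

On $[0,\sigma]$, take $W=1+Q$. For large $\lambda$, the sum of the last two terms in \eqref{fl} is nonpositive. For $t\ge1/(\gamma\lambda)$, it is at most $-\frac{\gamma\lambda}2\int x^2(1-x)^2\psi^2$. Splitting $(0,1)$ at distance $\lambda^{-1/3}$ from its ends, we have
\[
\lambda^{1/3}\|\psi\|^2\le4\lambda\int x^2(1-x)^2\psi^2+C\big(\|\psi_{xx}\|^2+\|\psi\|^2\big).
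\]
Hence
\[
\|\psi(t)\|^2+\int_0^t\|\psi_{xx}\|^2\le e^{C_Rt}\int W\psi(0)^2\quad(t\le\sigma),\qquad\|\psi(\sigma)\|^2\le Ce^{-\nu\sigma\lambda^{1/3}}.
\]
On $[\sigma,2\sigma]$, take $W=1$. By \eqref{ole} and \eqref{fl},
\begin{equation}\label{small}
\|\psi(t)\|^2+\int_\sigma^t\|\psi_{xx}\|^2\le C\lambda^4e^{-\nu\sigma\lambda^{1/3}}.
\end{equation}
Finally, $\|V[\phi]\|_{L^\infty}\le C_R(1+\|\psi_{xx}\|^{3/2})$, so \eqref{comp} gives $\|\vartheta(t)\|_{L^\infty}\le\|\vartheta(0)\|_{L^\infty}+C_R\sigma^{1/4}$. Choose $\sigma$ small and then $\lambda$ large. The bound $R$ is never attained, so all these estimates hold up to time $2\sigma$.

\textbf{Step 3. Passage to the limit.} By \eqref{osc}, $\int_{3\sigma/2}^{2\sigma}\|u\|^2$ is bounded independently of $\lambda$. With \eqref{small}, this gives times $t_\lambda\le\tau$ at which $\|u\|\le C$ and $\|\phi-c\|_{H^1}\to0$. From $t_\lambda$ on, use no control and compare, by Lemma \ref{stab}, with the trajectory starting from $(u(t_\lambda),c)$. At time $2\tau$, the distance of the state to the compact set $\KK_\tau\times\{c\}$ tends to zero. A subsequence therefore converges to a point of this set.
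\end{proof}

\subsection{Large concentrations}
For $|c|\ge1$ and a smooth function $M(t)$, write
\[
\phi=c+\frac{M(t)}c+\frac p{c^3},\qquad K=F''(c)=12c^2-4,
\]
and subtract $\int_0^tF(c+M/c)$ from $\theta$. Then \eqref{pot} becomes
\begin{equation}\label{resc}
\begin{cases}
\BB\theta=q-g+4p+c^{-2}\mathcal R,\\
p_t+p_{xxxx}-Kp_{xx}+\theta_xp_x=(Bp_x)_x-c^2M'+c^3h.
\end{cases}
\end{equation}
Here $B=F''(\phi)-K$ is a polynomial in $(M,p)$, and $\mathcal R$ is a polynomial in $(M,p)$ minus $p_x^2/(2c^4)$. Their coefficients are bounded independently of $c$. So \eqref{resc} has the form \eqref{abs}, and Lemma \ref{stab} applies to $(\theta,p)$ uniformly in $c$. When $M=0$, so does Lemma \ref{reg}, because \eqref{sg} and the elliptic estimates for $\partial_x^4-K\partial_x^2$ are uniform in $K$.

\begin{lemma}\label{Kloc}
Let $R,\nu>0$ and $\tau\in(0,1]$. The following holds for all large $|c|$. If a trajectory satisfies $\|\hat u\|+|c|^3\|\hat\phi-c\|_{H^1}\le R$ on $[0,2\tau]$, and $(u_0,\phi_0)$ is within $e^{-\nu c^2}$ of its initial value in $L^2\times H^1$, then $(u_0,\phi_0)\leadsto_{2\tau}(\hat u,\hat\phi)(2\tau)$.
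\end{lemma}
\begin{proof}
Use \eqref{resc} with $M=0$. After a free evolution on $[0,\tau]$, the distance to the trajectory in the variables $(\theta,p)$ is at most $\eps_0=e^{-\nu c^2/2}$. On $[\tau,2\tau]$, the linearization has the form \eqref{lin}, with coefficients $a_i,b_i$ bounded independently of $c$.

Let $\alpha=1/(4C_0+2)$ and $\eps_{n+1}=\eps_n^{1+\alpha}$. Split $[\tau,2\tau)$ into intervals of lengths $\tau_n=\tau_0(1+\alpha)^{-n}$. On the $n$th interval, use the controls of Proposition \ref{linc} with
\[
\lambda=2\alpha\log(1/\eps_n)=\alpha\nu c^2(1+\alpha)^n.
\]
This choice is admissible for large $|c|$, since $K^{2/3}=O(|c|^{4/3})$. The nonlinear remainder is quadratic. By Lemma \ref{stab}, a distance at most $\eps_n$ therefore becomes at most $\eps_n^{1+2\alpha}+C\eps_n^{2-4C_0\alpha}\le\eps_{n+1}$. Switch off the controls after $n$ intervals and let $n\to\infty$.
\end{proof}

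\begin{lemma}\label{hom}
Let $|c|$ be large, and let $(u_0,\phi_0)\in L^2\times H^1$ satisfy $\|u_0\|\le|c|^{7/4}$ and $\|\phi_0-c\|\le|c|^{1/3}$. Take $g=0$, and either $h=0$ or $h=-c^2\chi_{\OO_0}(\phi-c)$. There is $c_*$ with $|c_*-c|\le|c|/2$, equal to $c$ in the second case, such that
\[
\|\phi-c_*\|_{L^2(t,1;H^2)}+|c|^{-1}\|V[\phi]_x\|_{L^1(t,1;L^2)}\le Ce^{-\nu c^2t}\|\phi_0-c\|,\qquad0\le t\le1.
\]
The constants are independent of $c$ and of the data.
\end{lemma}
\begin{proof}
Let $m(t)=\int_0^1\phi$ in the first case and $m=c$ in the second. Put $\psi=\phi-m$ and $D=\|\psi_{xx}\|^2+c^2\|\psi\|_{H^1}^2$. We work as long as
\[
\|u\|\le|c|^{15/8},\qquad\|\psi\|\le2|c|^{1/3},\qquad|m-c|\le|c|/2 .
\]
Then $F''(\phi)\ge2c^2-36|c||\psi|$, and
\[
\Big|\int u\psi\psi_x\Big|\le C|c|^{-1/8}D,\qquad|c|\int|\psi|\psi_x^2\le C|c|\,\|\psi\|\|\psi_x\|^{3/2}\|\psi_{xx}\|^{1/2}\le C|c|^{-1/6}D .
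\]
Multiply the equation for $\phi$ by $\psi$ and use Poincar\'e's inequality. In both cases we get $\frac d{dt}\|\psi\|^2+4\nu D\le0$ for some $\nu>0$. Hence $\int e^{2\nu c^2s}D\,ds\le C\|\psi(0)\|^2$. For $t\le t'$, this implies
\[
\int_t^{t'}D\le Ce^{-2\nu c^2t}\|\psi(0)\|^2,\qquad\int_t^{t'}D^{1/2}\le C|c|^{-1}e^{-\nu c^2t}\|\psi(0)\| .
\]
Next, $|m'|\le\|u\|\|\psi_x\|\le|c|D^{1/2}$. Since $\|\psi\|^3_{L^\infty}\|\psi_x\|\le C\|\psi\|^2\|\psi\|_{H^1}^{3/2}\|\psi\|_{H^2}^{1/2}\le CD$, we also have
\[
\|V[\phi]_x\|=\|(F'(\phi)-\psi_{xx})\psi_x\|\le C(c^2D^{1/2}+D).
\]
Together with $\frac d{dt}\|u\|\le\|V[\phi]_x\|+\|f\|$, these bounds give $\|u\|\le2|c|^{7/4}$, $\|\psi\|\le|c|^{1/3}$ and $|m-c|\le C|c|^{1/3}$. The assumed bounds therefore persist on $[0,1]$, and the result follows with $c_*=m(1)$.
\end{proof}

\begin{proposition}\label{fast}
For $\tau\in(0,1/16]$ there is $c_\tau$ such that $(u_0,\phi_0)\leadsto_{7\tau}(u^\flat(7\tau),c)$ for all $|c|\ge c_\tau$, all $(u_0,\phi_0)\in L^2\times H^1$ and all Burgers trajectories $u^\flat$.
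\end{proposition}
\begin{proof}
Let $\eps>0$, to be chosen in terms of $\tau$ only.

\textbf{Step 1. The Burgers equation with a distributed force.} We claim that there is $a\in C_c^\infty(0,\tau)$ with the following property. For all $\theta_0,\theta_1$ that vanish at $0$ and have derivatives in $\KK_\tau$, there is a control $g$ such that the solution of
\begin{equation}\label{eff}
\BB\theta^a=q+a(t)Q-g,\qquad\theta^a(0)=\theta_0,
\end{equation}
has $\theta^a_x(\tau)$ within $\eps$, in $L^2$, of the value at $\tau$ of the Burgers trajectory starting from $\theta_1'$. Moreover, $\theta^a$ is bounded in $C(H^1)$ independently of $\theta_0,\theta_1$.

Let $n$ be large. Choose a smooth function $\Lambda(t)$ increasing from $1$ to $n$ on $[0,n^{-3}]$ and constant near both ends. Put $b=-\Lambda'/\Lambda$ and $a=b'+b^2$. Choose $G_0,G_1$ on $[0,n]$, bounded in $C^2$ independently of $n$, with
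\[
(G_0,G_1)(s)=\begin{cases}(\theta_0(s),\theta_0(1-s)),&s\le1,\\(\theta_1(s/n),\theta_1(1-s/n)),&s\ge2.\end{cases}
\]
Set
\[
\theta^*=bQ+\gamma\int_0^tb+\zeta\,G_0(\Lambda x)+(1-\zeta)\,G_1(\Lambda(1-x)).
\]
Then $\theta^*(0)=\theta_0$, and the Neumann conditions hold. Outside $\OO_0$, the identity $\Lambda'+b\Lambda=0$ gives
\[
\BB\theta^*=aQ+\Lambda^2\big(\tfrac12G_i'^2-\gamma G_i''\big)=q+aQ+O(n^2).
\]
Take $g=\chi_{\OO_0}(q+aQ-\BB\theta^*)$ on $[0,n^{-3}]$, and $a=g=0$ afterwards. Equation \eqref{eff} is linear in $z$, with a potential bounded independently of $\theta_0,\theta_1$. This gives existence and the uniform bound. By \eqref{comp}, $|\theta^a-\theta^*|\le C/n$ on $[0,n^{-3}]$.

At time $n^{-3}$, the function $\theta^*+\gamma\log n$ is bounded uniformly in $n$ and equals $\theta_1$ on $[2/n,1-2/n]$. So, after normalization, $e^{-\theta^a(n^{-3})/2\gamma}$ is bounded below and tends to $e^{-\theta_1/2\gamma}$ in $L^2$, uniformly in $\theta_0,\theta_1$. The smoothing of $e^{t\mathcal L}$ proves the claim for large $n$.

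\textbf{Step 2. Producing this force.} Put $M(t)=-3\int_t^\tau a$. This function does not depend on the data. By Proposition \ref{flush}, we approach $(\theta_0',c+M(0)/c)$ at time $2\tau$, for some $\theta_0'\in\KK_\tau$. Apply Step 1 with $\theta_1'=u^\flat(2\tau)$, counting time from $2\tau$.

Consider \eqref{resc} with the approximate solution $(\theta^a,p^a)$, where $p^a=aQ/4$. The residual in the first equation is $O(c^{-2})$. In the second,
\[
-Kp^a_{xx}+c^2M'=3c^2a(1-Q'')+aQ'',
\]
and $1-Q''$ vanishes outside $\OO_0$. Choose $c^3h=3c^2a(1-Q'')+j(t)\chi_{\OO_0}$, with $j$ such that the second residual $r_2$ has zero mean in $x$. Then $r_2$ is bounded in $L^\infty(L^2)$ independently of $c$, and
\[
[(0,r_2)]\le C\int_0^1s^{-1/4}e^{-K\pi^2s}\,ds\longrightarrow0\quad\text{as }|c|\to\infty .
\]
By Lemma \ref{stab}, for large $|c|$ we obtain at time $3\tau$ a state with $\|u-u^\flat\|+|c|^3\|\phi-c\|_{H^1}\le2\eps$.

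\textbf{Step 3. Removing the error.} Apply the feedback of Lemma \ref{hom}. We have
\[
\frac d{dt}\|u-u^\flat\|\le\|u^\flat_x\|_{L^\infty}\|u-u^\flat\|+\|V[\phi]_x\|,
\]
and $u^\flat(t)\in\KK_\tau$. Hence there is $t\in(7\tau/2,4\tau)$ at which $\|u-u^\flat\|\le C_\tau\eps$ and $\|\phi-c\|_{H^1}\le e^{-\nu\tau c^2/4}$. Let $\tilde u$ be the Burgers trajectory equal to $u$ at this time. Lemma \ref{Kloc} lets us approach $(\tilde u(6\tau),c)$ at time $6\tau$. The same differential inequality gives $\|(\tilde u-u^\flat)(6\tau)\|\le C_\tau\eps$. We choose $\eps$ with $C_\tau\eps\le\delta_\tau$ and conclude by Lemma \ref{burgers}(b).
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
By waiting first, we may assume that $T\le1$. Put $\tau=T/16$. In Steps 1 and 2, we omit the hats on the target. By \eqref{energy}, $E'\le C$, so the lower bound of $E$ on $(0,T]$ is as large as we wish when $R_T$ is large.

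\textbf{Step 1. The target comes close to a large constant concentration.} The function $w=\phi_x$ vanishes at $x=0,1$ and solves $-w_{xx}+12\phi^2w=\mu_x+4w$. Since $\pi^2>4$,
\begin{equation}\label{ell}
\|\phi_x\|\le C\|\mu_x\|.
\end{equation}
Multiplying by $\operatorname{sgn}w$ gives $\|\phi^2\phi_x\|_{L^1}\le C\|\mu_x\|$. It follows that $\|\phi_{xx}\|_{L^\infty}\le\|w_{xx}\|_{L^1}\le C\|\mu_x\|$. Thus, whenever $E\le2\EE$ with $\EE\ge1$,
\begin{equation}\label{oscV}
\osc F(\phi)+\|\phi_x\|_{L^\infty}^2\le C\|\phi\|_{L^\infty}\|\mu_x\|\le C\big(\EE^{1/4}\|\mu_x\|+\|\mu_x\|^{4/3}\big).
\end{equation}

Start at $s_0=\tau$. Given $s_n$, let $\EE=E(s_n)$ and consider the interval $(s_n,s_n+\EE^{-1/8})$. On it, $E\le2\EE$, and the mean of $\|\mu_x\|^2$ is at most $C\EE^{9/8}$ by \eqref{energy}. Since $\osc\theta(s_n)\le C\EE^{1/2}$, \eqref{osc} and \eqref{oscV} bound the mean of $\|u\|^2$ by $C\EE^{13/16}$. So the interval contains a time $s_{n+1}$ at which
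\[
\|\mu_x\|\le C\EE^{9/16},\qquad\|u\|^2+\|\phi_x\|^2+\osc F(\phi)\le C\EE^{13/16}.
\]
If $E(s_{n+1})\le\EE/2$, we repeat the construction. The lengths of the intervals grow geometrically, so their sum is less than $\tau$ when $R_T$ is large. As $E$ is bounded below, the process stops at a time $s_*\le2\tau$ with $E(s_*)>\EE/2$.

At this time, $\EE/4\le F(\phi)\le3\EE$ on $[0,1]$. So $\phi$ has a constant sign, and both $|\phi|$ and $|c|$ are comparable to $\EE^{1/4}$, where $c=\int_0^1\phi(s_*)$. Therefore
\[
\|u(s_*)\|\le C|c|^{13/8},\qquad\|\phi(s_*)-c\|\le Cc^{-2}\|\phi^2\phi_x\|_{L^1}\le C|c|^{1/4}.
\]

\textbf{Step 2. The target comes exponentially close to a Burgers trajectory.} Apply Lemma \ref{hom} with $h=0$ from time $s_*$, and rename $c_*$ as $c$. For large $|c|$, we get $\int_{s_*+\tau}^{s_*+3\tau}\osc V\le1$. By \eqref{osc}, $\int_{s_*+2\tau}^{s_*+3\tau}\|u\|^2\le C_\tau$. Hence there is $t_1\in(0,5\tau]$ at which $\|u\|\le C_\tau$ and $\|\phi-c\|_{H^1}\le e^{-2\nu c^2}$, with $\nu$ depending on $\tau$. Let $u^\flat$ be the Burgers trajectory equal to $u$ at time $t_1$. Lemma \ref{stab}, applied to \eqref{resc} with $M=0$, gives
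\[
\|u-u^\flat\|+|c|^3\|\phi-c\|_{H^1}\le e^{-\nu c^2}\quad\text{on }[t_1,T].
\]

\textbf{Step 3. Conclusion.} Note that $|c|$ is as large as we wish when $R_T$ is large. Let the given initial data evolve freely until $t_1$. By Proposition \ref{fast}, we approach $(u^\flat,c)$ at time $t_1+7\tau$. By Lemma \ref{Kloc}, we then approach the target at time $t_1+9\tau<T$. We conclude by \eqref{principle}.\qed

\subsection{Proof of Theorem \ref{T3}}
(i) After a free evolution of length $1$, apply Proposition \ref{flush} with $c=\bar\phi$ and $\tau=1$. By Lemma \ref{burgers}(a), a further free evolution of fixed length brings the velocity within $\delta_1$ of $\bar u$. Lemma \ref{burgers}(b) and \eqref{principle} conclude. The total time $T_1$ depends only on $\gamma$, $\OO$ and a bound for $\|f\|$.

(ii) Take $T_1\ge2$ as in (i) and $R_1$ as in Theorem \ref{T2} with $T=1$, both valid for all $\|f\|\le1$. If $\|(\hat u,\hat\phi)(1)\|_H\ge R_1$, the target can be reached in time $1$, and we follow it afterwards.

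Otherwise, Lemma \ref{wp} and \eqref{energy} show that its energy satisfies $E(2)\le C$. Let $L\ge1$ and assume $\|f\|^2\le1/(T_1+L)$. Then
\[
\sup_{[2,T_1+L]}E+\int_2^{T_1+L}\big(\|\hat u_x\|^2+\|\hat\mu_x\|^2\big)\le C,
\]
with $C$ independent of $L$. Multiplying \eqref{steady} by $\bar u$ gives $\|\bar u\|\le C\|f\|$. Using \eqref{ell}, we find $t\in[T_1,T_1+L]$ and a constant $\bar\phi$ such that
\[
\|(\hat u,\hat\phi)(t)\|_H\le C,\qquad\|(\hat u,\hat\phi)(t)-(\bar u,\bar\phi)\|_H\le CL^{-1/2}.
\]
Choose $L$ so that $CL^{-1/2}\le\delta$, where $\delta$ is given by Theorem \ref{T1} for $R=C$, $T=1$ and all $\|f\|\le1$. By (i), we reach $(\bar u,\bar\phi)$ at time $t$. By Theorem \ref{T1}, we reach the target at time $t+1$. This proves (ii) with $\eps_*=(T_1+L)^{-1/2}$ and $T_*=T_1+L+1$.\qed

\section{Further remarks and open problems}\label{S8}
\emph{Small time for all targets.} The targets in Theorem \ref{T2} have a large, almost constant concentration. We have not proved that the remaining targets, such as the pure phases, can be reached from arbitrary data in arbitrarily small time. The difficulty is that the force in \eqref{eff} is available only when the concentration is large.

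\smallskip
\emph{Large forces.} The smallness of $f$ is used only in Theorem \ref{T3}(ii), to ensure that targets of bounded energy pass close to a state with constant concentration. We do not know whether it can be dropped.

\smallskip
\emph{Size of the controls.} In the setting of \cite{BDMM}, the control tends to zero with the initial error. We do not obtain this in Theorem \ref{T1}, because the bump is created by large oscillations. It would be interesting to know which trajectories can be reached with small controls.

\end{document}
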